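\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Flow Density Control without Mirror Flows:\\ An Elementary Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow Density Control (FDC), due to De Santi et al., fine-tunes a generative model by inexact mirror ascent over probability densities. Its main guarantee is almost sure weak convergence to a stationary point of a possibly non-concave objective. The known proof passes through a continuous-time flow, asymptotic pseudotrajectories and chain-transitive sets. We give a short discrete proof whose only probabilistic input is the convergence of real $L^2$-bounded martingales. A running average of the dual iterates stays in a compact convex set, and this forces the averaged noise to vanish uniformly. A level-crossing argument then gives convergence. The proof needs no summability of the bias and yields uniform convergence of the log-densities. We also state three conditions on which the original proof relies, and show by example that the theorem fails without each of them.
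\end{abstract}

\section{Introduction}

Many fine-tuning tasks for flow and diffusion models, such as exploration or risk-sensitive generation, ask to maximize a non-linear functional $\G$ of the generated density. FDC \cite{fdc} repeatedly linearizes $\G$ and passes the resulting KL-regularized reward problem to a standard solver. Its main convergence result \cite[Theorem 5.2]{fdc} allows $\G$ to be non-concave and the solver to be noisy and biased.

The proof of that result has five layers. It introduces a mirror flow on a function space, bounds the noise over time windows, and shows that the interpolated iterates track the flow. It then applies the theorem that limit sets of such trajectories are internally chain transitive, and finally the theorem describing these sets under a Lyapunov function \cite[Theorem 5.7, Corollary 6.6]{benaim}. Most of the work lies in the cited theory. The noise bound is also delicate, since martingale increments need not cancel in $L^\infty$. This raises the question:
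\begin{center}
\emph{Can the convergence of FDC be read directly from its discrete update?}
\end{center}

\paragraph{Our approach}
Let $h_k$ be the centered log-density, $g(h_k)$ the ascent direction and $\gamma_k$ the step size. We study
\[
x_{k+1}=(1-\gamma_k)x_k+\gamma_k\big(h_k+g(h_k)\big).
\]
Since $x_k$ is an average of points from a precompact set, the gap $h_k-x_k$ is precompact. The gap is also an average of the solver errors, so it tends to zero against test functions. Together these facts make it tend to zero in norm. Thus $x_k$ follows the exact ascent direction up to a vanishing error, and the mean value theorem takes the place of the flow.

\paragraph{Our contributions}
\begin{itemize}
\item A self-contained proof of the main guarantee for FDC, with weaker conditions on the bias and step sizes and a stronger mode of convergence (Theorem \ref{thm:general}, Apx.~\ref{app:general}).
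\item A precise statement of the hypotheses behind that guarantee, with counterexamples for those that its printed statement omits or words differently (Sec.~\ref{sec:theory}, Apx.~\ref{app:examples}).
\end{itemize}
For completeness, we also derive the rate for concave objectives (Theorem \ref{thm:concave}).

\section{Background and Notation}

\textbf{General Notation.}
Let $\Omega\subset\R^d$ be compact with positive Lebesgue measure. We write $\|\cdot\|$ for the norm of $L^\infty(\Omega)$ and $\ip{f}{f'}=\int_\Omega ff'$. Let $\Pc$ be the set of probability densities $p$ on $\Omega$ with $\log p\in L^\infty$. It is an open convex subset of the hyperplane $\{p\in L^\infty:\int p=1\}$. Countable sets may be finite.

\textbf{First Variation and Stationarity.}
A first variation of $\G$ at $p$ is a function $\delta\G(p)$, determined up to an additive constant, such that
\[
\frac{d}{dt}\Big|_{t=0}\G\big(p+t(q-p)\big)=\ip{\delta\G(p)}{q-p}\qquad\text{for all }q\in\Pc .
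\]
A density $p\in\Pc$ is \emph{stationary} if all these derivatives vanish, that is, if $\delta\G(p)$ is almost everywhere constant.

\textbf{Martingale Convergence.}
Apart from calculus and elementary facts on compactness and integration, we use one textbook result. If $(\xi_k)$ is a real martingale difference sequence with $\sum_k\EV\xi_k^2<\infty$, then $\sum_k\xi_k$ converges almost surely.

\section{Algorithm: FDC as Inexact Mirror Ascent}

Let $p_0$ be the density generated by the pre-trained model, and $p_k$ the density after $k$ rounds of fine-tuning. Given a deterministic step size $\gamma_k>0$, FDC asks its solver to maximize
\[
q\mapsto\ip{\delta\G(p_k)}{q}-\gamma_k^{-1}\KL{q}{p_k}.
\]
Put $p^\sharp_{k+1}=p_ke^{\gamma_k\delta\G(p_k)}/Z_k$, where $Z_k$ is the normalizing constant. Taking logarithms and integrating against $q$ gives the Gibbs identity
\begin{equation}\label{eq:gibbs}
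\ip{\delta\G(p_k)}{q}-\gamma_k^{-1}\KL{q}{p_k}=\gamma_k^{-1}\log Z_k-\gamma_k^{-1}\KL{q}{p^\sharp_{k+1}}.
\end{equation}
An exact solver therefore returns $p^\sharp_{k+1}$. An inexact solver returns
\begin{equation}\label{eq:update}
p_{k+1}\ \propto\ p_k\exp\Big(\gamma_k\big(\delta\G(p_k)+b_k+U_k\big)\Big),
\end{equation}
with \emph{bias} $b_k\in L^\infty$ and \emph{noise} $U_k\in L^\infty$. For a filtration $(\mathcal T_k)$, the noise $U_k$ is $\mathcal T_{k+1}$-measurable and $\EV[U_k\mid\mathcal T_k]=0$. We need these two properties only after integrating $U_k$ against a fixed bounded function. Up to a constant, $\gamma_k(b_k+U_k)$ equals $\log(p_{k+1}/p^\sharp_{k+1})$, so \eqref{eq:update} accounts for both estimation and optimization errors.

\section{Guarantees for Flow Density Control}\label{sec:theory}

\paragraph{Idealized setting.}
The first guarantee is \cite[Theorem 5.1]{fdc}. It concerns exact steps, and needs neither a compact domain nor bounded log-densities.

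\begin{theorem}[Concave functionals]\label{thm:concave}
Let $0\le l\le L$ with $L>0$, and suppose that for all densities $p,q$,
\begin{equation}\label{eq:relative}
-L\,\KL{q}{p}\ \le\ \G(q)-\G(p)-\ip{\delta\G(p)}{q-p}\ \le\ -l\,\KL{q}{p}.
\end{equation}
If the steps are exact and $\gamma_k=1/L$, then for every $K\ge1$ and every $p^*$ with $\KL{p^*}{p_0}<\infty$,
\[
\G(p^*)-\G(p_K)\le\frac{L-l}{K}\,\KL{p^*}{p_0}.
\]
\end{theorem}

\paragraph{General setting.}
We now drop concavity and exactness.

\begin{assumption}[Steps, noise and bias]\label{asm:noise}
We have $\gamma_k\to0$, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2\,\EV\|U_k\|^2<\infty$. Almost surely, $\|b_k\|\to0$.
\end{assumption}

\begin{assumption}[Precompactness]\label{asm:compact}
Almost surely, $\{\log p_k\}_k$ is a precompact subset of $L^\infty(\Omega)$.
\end{assumption}

\begin{assumption}[Objective]\label{asm:objective}
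The first variation $\delta\G:\Pc\to L^\infty$ exists and is continuous for $\|\cdot\|$. The set of stationary points in $\Pc$ is countable.
\end{assumption}

\begin{theorem}[General functionals]\label{thm:general}
Under Assumptions \ref{asm:noise}--\ref{asm:objective}, almost surely there is a stationary point $\tilde p\in\Pc$ such that the iterates \eqref{eq:update} satisfy
\[
\|\log p_k-\log\tilde p\|\to0 .
\]
In particular, $p_k\to\tilde p$ in total variation, and hence weakly.
\end{theorem}

\paragraph{Relation to the original statement.}
Assumption \ref{asm:compact} restates Assumptions C.1 and C.2 of \cite{fdc}. Assumption \ref{asm:noise} is weaker than the step-size rule and Assumption 5.2 there, which also require $\sum\gamma_k^2$, $\sum\gamma_k\|b_k\|$ and $\sum\gamma_k^2\EV\|b_k\|^2$ to be finite.

On three points we follow the proof in \cite[Appendix C]{fdc} rather than the printed statement.
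\begin{enumerate}
\item \emph{Error model.} That proof applies stochastic approximation to the log-densities, which means that the errors enter as in \eqref{eq:update}. The main text of \cite{fdc} instead defines the total error as $\delta\G(p_k)-\delta\G(p_k^\sharp)$.
\item \emph{Countability.} That proof explicitly assumes countably many equilibria when it invokes \cite[Corollary 6.6]{benaim}.
\item \emph{Continuity.} That proof compares the iterates with the flow of the vector field $\delta\G$. The cited comparison requires this field to be at least continuous.
\end{enumerate}
Apx.~\ref{app:examples} shows that the theorem becomes false if any one of these is given up, even when all the summability conditions of \cite{fdc} hold.

\section{Related Works}

\textbf{Mirror ascent over probability measures.}
FDC and both of its guarantees are due to De Santi et al.\ \cite{fdc}. Their general analysis rests on Bena\"im's theory \cite{benaim}, following earlier uses for Sinkhorn schemes \cite{karimi} and entropy maximization \cite{smeme}. A 2026 analysis of flow expansion \cite{expansion} takes the same route. Our proof avoids this theory altogether. Theorem \ref{thm:concave} is the relative smoothness bound of Lu, Freund and Nesterov \cite{lu}, extended to measures in \cite{aubin}. Apx.~\ref{app:concave} is their argument with an unweighted sum, and we claim no novelty for it.

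\textbf{Averaging the noise.}
Conditions on weighted averages of the noise are classical \cite{ljung,wang}. Subtracting the averaged noise from the iterates, which produces our $x_k$, is also known. Bravo and Cominetti \cite{bravo} use it for nonexpansive maps, and Chandak \cite{chandak} for contractions. Reducing to scalar martingales through test functions is standard for measure-valued recursions \cite{mailler}. In Banach spaces, Karandikar and Rao \cite{karandikar} treat contraction-type drifts, and obtain norm convergence of the noise from assumptions on its law or on the geometry of the space. The step we add is to note that $x_k$ stays in a compact convex hull, so that no further assumption on the noise is needed in $L^\infty$.

\textbf{Discrete Lyapunov arguments.}
Bertsekas and Tsitsiklis \cite{bertsekas} analyze gradient methods with errors without a flow, in Euclidean space and with a Lipschitz gradient. Our last two steps adapt familiar ideas: the objective gains a fixed amount on each visit near a non-stationary point, it cannot keep recrossing a non-critical level, and vanishing steps make the limit set connected. See \cite{bertsekas,andrieu,davis} and \cite[Proposition 6.4]{benaim}. We prove the short versions that we need.

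\section{Conclusion}

The convergence of FDC follows from one running average, the mean value theorem and a level-crossing argument. The result keeps the limitations of the original. Precompactness is assumed rather than derived, objectives without a continuous first variation are not covered, and there is no rate in the non-concave case.

\begin{thebibliography}{99}\small
\bibitem{absil} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{andrieu} C. Andrieu, \'E. Moulines, P. Priouret. Stability of stochastic approximation under verifiable conditions. \emph{SIAM J. Control Optim.} 44, 2005.
\bibitem{aubin} P.-C. Aubin-Frankowski, A. Korba, F. L\'eger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. \emph{NeurIPS}, 2022.
\bibitem{benaim} M. Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
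\bibitem{bertsekas} D. P. Bertsekas, J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.} 10, 2000.
\bibitem{bravo} M. Bravo, R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. \emph{SIAM J. Control Optim.} 62, 2024.
\bibitem{chandak} S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595, 2026.
\bibitem{davis} D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20, 2020.
\bibitem{expansion} R. De Santi, K. Protopapas, Y.-P. Hsieh, A. Krause. Verifier-constrained flow expansion for discovery beyond the data. arXiv:2602.15984, 2026.
\bibitem{fdc} R. De Santi, M. Vlastelica, Y.-P. Hsieh, Z. Shen, N. He, A. Krause. Flow Density Control: generative optimization beyond entropy-regularized fine-tuning. \emph{NeurIPS}, 2025. arXiv:2511.22640.
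\bibitem{smeme} R. De Santi, M. Vlastelica, Y.-P. Hsieh, Z. Shen, N. He, A. Krause. Provable maximum entropy manifold exploration via diffusion models. \emph{ICML}, 2025.
\bibitem{karandikar} R. L. Karandikar, B. V. Rao. Stochastic approximation in infinite dimensions. arXiv:2402.17258, 2024.
\bibitem{karimi} M. R. Karimi, Y.-P. Hsieh, A. Krause. Sinkhorn flow as mirror flow: a continuous-time framework for generalizing the Sinkhorn algorithm. \emph{AISTATS}, 2024.
\bibitem{ljung} L. Ljung. Strong convergence of a stochastic approximation algorithm. \emph{Ann. Statist.} 6, 1978.
\bibitem{lu} H. Lu, R. M. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{mailler} C. Mailler, D. Villemonais. Stochastic approximation on non-compact measure spaces and application to measure-valued P\'olya processes. arXiv:1809.01461, 2018.
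\bibitem{wang} I.-J. Wang, E. K. P. Chong, S. R. Kulkarni. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. \emph{Adv. Appl. Probab.} 28, 1996.
\end{thebibliography}

\appendix

\section{Proof for Theorem \ref{thm:concave}}\label{app:concave}

\begin{proof}
Set $c_k=\G(p_k)-\ip{\delta\G(p_k)}{p_k}+L\log Z_k$, and substitute \eqref{eq:gibbs} into \eqref{eq:relative} with $p=p_k$. The lower bound at $q=p_{k+1}$ gives $\G(p_{k+1})\ge c_k$. For any $q$ with $\KL{q}{p_k}<\infty$, the upper bound then gives
\[
\G(q)-\G(p_{k+1})\le\G(q)-c_k\le(L-l)\KL{q}{p_k}-L\,\KL{q}{p_{k+1}}.
\]
Taking $q=p_k$ shows that $\G(p_k)$ is non-decreasing. Taking $q=p^*$ and summing over $0\le k<K$ therefore gives $K\big(\G(p^*)-\G(p_K)\big)\le(L-l)\KL{p^*}{p_0}$.
\end{proof}

\section{Proof for Theorem \ref{thm:general}}\label{app:general}

\noindent\textbf{Theorem \ref{thm:general}} (restated). \emph{Under Assumptions \ref{asm:noise}--\ref{asm:objective}, almost surely $\log p_k$ converges in $L^\infty$ to the logarithm of a stationary point.}

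\begin{proof}
After discarding finitely many iterations, we may assume that $\gamma_k\le1$ for all $k$.

\paragraph{Dual variables.}
Let $E=\{h\in L^\infty:\int h=0\}$. The map $P(h)=e^h/\int e^h$ is a bijection from $E$ to $\Pc$. Subtracting from $\delta\G(p)$, $b_k$ and $U_k$ their averages over $\Omega$ preserves \eqref{eq:update} and all the assumptions, so we take these functions in $E$. Write $p_k=P(h_k)$, $F=\G\circ P$ and $g=\delta\G\circ P$. Then $\{h_k\}$ is almost surely precompact, $g$ is continuous, and \eqref{eq:update} becomes
\begin{equation}\label{eq:dual}
h_{k+1}=h_k+\gamma_k\big(g(h_k)+b_k+U_k\big).
\end{equation}
The functional $\G$ is $C^1$ because its first variation is continuous. The map $P$ is $C^1$ with $DP(h)v=P(h)\,(v-\ip{P(h)}{v})$. By the chain rule, $F$ is $C^1$ and
\[
V(h):=DF(h)\,g(h)=\operatorname{Var}_{P(h)}\big(g(h)\big)\ge0 .
\]
The function $V$ is continuous. It vanishes exactly when $P(h)$ is stationary, so $S=\{V=0\}$ is countable.

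\paragraph{Step 1: A running average tracks the iterates.}
Let $f$ range over the indicators of boxes with rational corners. Each of the countably many real series $\sum_k\gamma_k\ip{f}{U_k}$ converges almost surely, by martingale convergence. Fix an outcome for which they all converge, $\|b_k\|\to0$, and $\{h_k\}$ is precompact. The rest of the proof is deterministic.

Define $x_0=h_0$ and
\[
x_{k+1}=(1-\gamma_k)x_k+\gamma_k\big(h_k+g(h_k)\big).
\]
The points $h_k$ and $h_k+g(h_k)$ form a precompact set. Their closed convex hull $C$ is compact, since for every $\varepsilon>0$ it lies within $\varepsilon$ of the convex hull of a finite $\varepsilon$-net. Every $x_k$ belongs to $C$. Hence $e_k=h_k-x_k$ lies in the compact set $C-C$, and by \eqref{eq:dual},
\[
e_{k+1}=(1-\gamma_k)e_k+\gamma_k(b_k+U_k).
\]

Fix $f$. Put $r_k=\sum_{j\ge k}\gamma_j\ip{f}{U_j}$, which tends to zero, and $w_k=\ip{f}{e_k}+r_k$. Then
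\[
w_{k+1}=(1-\gamma_k)w_k+\gamma_k\big(\ip{f}{b_k}+r_k\big).
\]
Given $\varepsilon>0$, choose $n$ with $|\ip{f}{b_k}+r_k|\le\varepsilon$ for all $k\ge n$. By induction, $|w_k|\le\varepsilon+|w_n|\prod_{j=n}^{k-1}(1-\gamma_j)$. The product tends to zero because $\sum\gamma_j=\infty$. Thus $w_k\to0$, and so $\ip{f}{e_k}\to0$.

Every cluster point of $(e_k)$ therefore has zero integral over every rational box, and so equals zero. Since $C-C$ is compact, $\|e_k\|\to0$.

\paragraph{Step 2: The running average ascends.}
The increments of $x_k$ are
\[
x_{k+1}-x_k=\gamma_k\big(g(h_k)+e_k\big),
\]
so $\|x_{k+1}-x_k\|\le M\gamma_k$ for some $M>0$. By the mean value theorem, $F(x_{k+1})-F(x_k)=\gamma_kDF(y_k)(g(h_k)+e_k)$ for some $y_k$ on the segment $[x_k,x_{k+1}]\subset C$. Both $y_k-x_k$ and $h_k-x_k$ tend to zero, and $DF$ and $g$ are bounded and uniformly continuous on $C$. Hence
\begin{equation}\label{eq:ascent}
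F(x_{k+1})-F(x_k)=\gamma_k\big(V(x_k)+o(1)\big).
\end{equation}
Since $C$ is compact and the increments vanish, we also have the following crossing property.
\begin{itemize}
\item[$(\star)$] Let $\varphi:C\to\R$ be continuous and $\liminf\varphi(x_k)<c<\limsup\varphi(x_k)$. Then $\varphi(x_k)\ge c>\varphi(x_{k+1})$ for infinitely many $k$. Along a subsequence of these $k$, the points $x_k$ and $x_{k+1}$ have a common limit $y$, and $\varphi(y)=c$.
\end{itemize}

\paragraph{Step 3: Cluster points are stationary.}
Suppose that $(x_k)$ has a cluster point $x$ with $V(x)=2\kappa>0$. By \eqref{eq:ascent} and the continuity of $V$, there is $\tau>0$ such that
\[
F(x_{k+1})-F(x_k)\ge\kappa\gamma_k\qquad\text{for all large $k$ with }\|x_k-x\|\le2M\tau .
\]
Take a large $n$ with $\|x_n-x\|\le M\tau$, and let $m>n$ be the first index with $\gamma_n+\dots+\gamma_{m-1}\ge\tau$. For $n\le k<m$ we have $\|x_k-x_n\|\le M\tau$. The last display thus applies to each such $k$, and gives $F(x_m)\ge F(x_n)+\kappa\tau$. Letting $x_n\to x$ along a subsequence, we obtain
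\[
\liminf F(x_k)\le F(x)<F(x)+\kappa\tau\le\limsup F(x_k).
\]
Now apply $(\star)$ to $F$ and any $c\in(F(x),F(x)+\kappa\tau)$. At the indices it provides, $F$ decreases, so \eqref{eq:ascent} forces $V(y)\le0$. Hence $y\in S$ and $c\in F(S)$. The countable set $F(S)$ then contains an interval, a contradiction.

\paragraph{Step 4: The sequence converges.}
Let $x$ be a cluster point of $(x_k)$, and put $\rho=\limsup\|x_k-x\|$. Applying $(\star)$ to $\varphi=\|\cdot-x\|$ gives a cluster point at distance $c$ from $x$ for every $c\in(0,\rho)$. All of these lie in the countable set $S$, so $\rho=0$. Therefore $h_k=x_k+e_k\to x\in S$, and $\log p_k=h_k-\log\int e^{h_k}$ converges in $L^\infty$ to $\log P(x)$.
\end{proof}

\paragraph{Remark.}
Compactness is essential in Step 1. On $[0,1]$, let $U_k$ be the $k$-th Rademacher function times an independent fair sign. Then $\|U_k\|=1$, so the noise condition holds whenever $\sum\gamma_k^2<\infty$. However, every sign pattern occurs on some interval, so $\|\sum_{k=n}^m\gamma_kU_k\|=\sum_{k=n}^m\gamma_k$. The moment condition alone thus does not make the noise small in $L^\infty$ over time windows.

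\section{Why the Three Conditions Are Needed}\label{app:examples}

These examples are not used in the proofs above. In each, $\gamma_k=1/(k+1)$, $U_k=0$, the log-densities are precompact, and the errors satisfy every decay and summability condition of \cite{fdc}.

\paragraph{Error model.}
Let $\Omega=[0,1]$ and $\G(p)=\int\omega\,p(\omega)\,d\omega$. Since $\delta\G$ does not depend on $p$, the difference $\delta\G(p_k)-\delta\G(p_k^\sharp)$ vanishes for every solver. A solver that always returns the uniform density has zero error in this sense, yet the uniform density is not stationary.

\paragraph{Countability.}
Smooth gradient methods are known to admit non-convergent bounded trajectories \cite{absil}. Here is an example for \eqref{eq:update}. Let $\Omega=[-1,1]^2$ and $s_i(\omega)=\operatorname{sign}\omega_i$. Put $\phi(y)=e^{-1/y}\sin(1/y)$ for $y>0$, and $\phi(y)=0$ otherwise. The functional
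\[
\G(p)=\ip{p}{s_1}\;\phi\big(\operatorname{artanh}\ip{p}{s_2}\big)
\]
is $C^\infty$ on $\Pc$. At $p\propto e^{as_1+ys_2}$ we have $\ip{p}{s_1}=\tanh a$ and $\ip{p}{s_2}=\tanh y$, so
\[
\delta\G(p)=\phi(y)\,s_1+\tanh(a)\cosh^2(y)\,\phi'(y)\,s_2 .
\]
At $y_j=1/(j\pi+\pi/4)$, we have $\phi'(y_j)=0$ and $(-1)^j\phi(y_j)>0$.

Start from $(a,y)=(0,y_1)$ and proceed in rounds $j=1,2,\dots$. In round $j$, first take exact steps until $(-1)^ja\ge1$. These steps keep $y=y_j$, and finitely many suffice because $\sum\gamma_k=\infty$. Next, on a block of steps with total step size $T_j\in[1,2]$, use the bias
\[
b_k=-\delta\G(p_k)+(y_{j+1}-y_j)\,s_2/T_j .
\]
This leaves $a$ fixed and moves $y$ to $y_{j+1}$. Since $\phi$ and $\phi'$ are $O(y^2)$ near zero, $\|b_k\|=O(j^{-2})$ on this block, which gives all the conditions on the bias. Moreover, $(a,y)$ stays in $[-2,2]\times[0,y_1]$. But $\int\omega_1p_k=\frac12\tanh a$ oscillates, so $p_k$ has no weak limit.

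\paragraph{Continuity.}
Let $\Omega=[-1,1]$, $s(\omega)=\operatorname{sign}\omega$ and $A(p)=\operatorname{artanh}\ip{p}{s}$. Let $\bar p$ be obtained by averaging $p$ on each half of $\Omega$. With $\psi(a)=a+a^2\sin(1/a)$ and $\psi(0)=0$, put
\[
\G(p)=\psi(A(p))-\int p\log p+\int\bar p\log\bar p .
\]
This functional is Fr\'echet differentiable on $\Pc$, with
\[
\delta\G(p)=\psi'(A(p))\cosh^2(A(p))\,s-\log(p/\bar p).
\]
It is stationary exactly at the densities $p\propto e^{as}$ with $\psi'(a)=0$. These are countably many, because $\psi'$ is analytic and non-constant on each side of zero.

The densities $p_k\propto e^{a_ks}$ with $a_k=1/(2\pi(k+1))$ are stationary, and they satisfy \eqref{eq:update} with $b_k=-s/(2\pi(k+2))$. They converge to the uniform density, which is not stationary since $\psi'(0)=1$.

\end{document}
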